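# Finite-sample control of the true risk at an isotonic benchmark dose

Claude

*Autonomous unpublished manuscript*

## Summary

A benchmark dose (BMD) is meant to carry a specified extra risk, the benchmark response (BMR). We ask how much risk the isotonic BMD estimate of Piegorsch *et al.* (2012) actually carries. We consider quantal experiments with a nondecreasing dose-response curve, $N$ subjects in each dosed group and $N_0$ controls. The estimate is rounded down to the highest tested dose whose estimated extra risk is below the BMR. If the background risk is zero and $N\times\mathrm{BMR}$ is a whole number, the expected true risk at this dose is at most the BMR, for every curve and every choice of doses. For $\mathrm{BMR}<1/4$, the whole-number condition is also necessary for this guarantee. Necessity follows from a many-dose expansion for smooth curves, whose leading term depends on the denominator of the fraction $N\times\mathrm{BMR}$. For unknown background risk, we give a nonrandomized correction that keeps the expected true extra risk at or below the BMR, provided $1/N+1/N_0\le 4\,\mathrm{BMR}$.

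**Keywords:** Achieved extra risk; benchmark analysis; finite-sample bound; isotonic regression; quantal response

## 1. Introduction

### 1.1. Benchmark doses and achieved risk

Let $R(x)$ be the probability of an adverse response at dose $x$, and let $R_E(x)=\{R(x)-R(0)\}/\{1-R(0)\}$ be the extra risk. The BMD at $\mathrm{BMR}=\pi\in(0,1)$ is the smallest solution $\xi$ of $R_E(\xi)=\pi$. Building on Bhattacharya and Kong (2007), Piegorsch *et al.* (2012), henceforth 'PXBL', estimated it by inverting a linearly interpolated pool-adjacent-violators (PAV) fit.

PXBL assessed their estimate $\tilde\xi$ by its error on the dose scale. For an exposed subject, the relevant quantity is $R_E(\tilde\xi)$, the true extra risk at the reported dose. Its expectation is the extra risk to a new subject who receives that dose. Is this expectation at most $\pi$?

The question bears on a design problem that PXBL left open. They asked how the method behaves with many small groups, of ten subjects or even one subject per dose. At the customary $\mathrm{BMR}=0.10$, these two choices differ sharply. With zero background risk, and after rounding down to a tested dose, groups of ten satisfy the bound for every nondecreasing curve. No smaller group size does.

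### 1.2. Earlier work

West *et al.* (2012) used simulation to study the extra risk achieved by parametric benchmark doses under model uncertainty, and we take this criterion from them. For isotonic regression under smoothness assumptions, Banerjee *et al.* (2019) showed that the inverse estimator has bias $o(n^{-1/2})$ with $n$ observations. Dai *et al.* (2020) bounded the bias of the fitted values by $n^{-2/3}$, up to logarithms. Neither bound determines a sign.

The closest finite-sample results come from multiple testing. Soloff *et al.* (2024) showed that inverting the Grenander estimator controls the expected local false discovery rate at the selected threshold. Soloff (2026) and Xiang and Weinstein (2026) obtained boundary guarantees for sequences of binary signs by randomizing the cutoff. Soloff also showed that, in his setting, no deterministic offset of the cutoff works in general. In our terms, these binary results concern one subject per dose and a known target level.

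We treat grouped data and use monotonicity of the curve in place of randomization. This lets us decide when the ordinary PAV rule itself is safe, and lets the target level depend on an estimated background. Section 2 gives the finite-sample bounds. Section 3 shows that the whole-number condition is necessary. Section 4 illustrates the results, and Section 5 discusses their scope. Proofs are in the Appendix.

## 2. Finite-sample risk bounds

### 2.1. The isotonic estimator

The doses are $0=x_0<x_1<\dots<x_n$. Throughout, $R$ is nondecreasing, $R(0)<1$, and $R_k=R(x_k)$. We put $R_{n+1}=1$. The counts are independent, with $Y_0\sim\mathrm{Bin}(N_0,R_0)$ and $Y_k\sim\mathrm{Bin}(N,R_k)$ for $k\ge1$. Write $p_0=Y_0/N_0$, and let $\tilde p_0\le\dots\le\tilde p_n$ be the PAV estimates. Define

$$\tilde K=\max\{k:\tilde p_k<\pi+(1-\pi)\tilde p_0\}.$$

The PXBL estimate satisfies $x_{\tilde K}<\tilde\xi\le x_{\tilde K+1}$, with two exceptions. If $\tilde K=n$, we set $\tilde\xi=x_n$ instead of extrapolating. If $\tilde p_0=1$, we set $\tilde K=0$ and $\tilde\xi=0$. We call $x_{\tilde K}$ the *rounded BMD*. Rounding is needed for a bound over all monotone curves, since $R$ may rise from $R_k$ to $R_{k+1}$ immediately after $x_k$.

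For a real level $\ell$, put

$$S_k=\sum_{i=1}^k(Y_i-N\ell),\qquad m=\min_{0\le k\le n}S_k .$$

Let $K(\ell)$ and $K^+(\ell)$ be the first and last minimizers of $S_k$ over $0\le k\le n$. Both are nondecreasing in $\ell$. The PAV estimates are the slopes of the greatest convex minorant of the cumulative sum diagram (Robertson *et al.*, 1988, Chapter 1). Hence, for $\ell>\tilde p_0$, $K(\ell)$ is the last index with $\tilde p_k<\ell$, and $K^+(\ell)$ is the last with $\tilde p_k\le\ell$. Since $\tilde p_0\le p_0$,

$$\tilde K\le K\{\pi+(1-\pi)p_0\},\qquad\text{and}\qquad \tilde K=K(\pi)\ \text{ if }R_0=0. \tag{2.1}$$

We also use the first dose at which the sum is less than one responder above its minimum:

$$K^\circ(\ell)=\min\{k:S_k<m+1\}.$$

If $N\ell$ is an integer, so is every $S_k$, and then $K^\circ(\ell)=K(\ell)$.

**Lemma 2.1**—Let $\ell$ be a bounded random level, independent of $Y_1,\dots,Y_n$. Let $Np'\sim\mathrm{Bin}(N,R_0)$ be independent of $\ell$ and the data. Then

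$$E\,R_{K^\circ(\ell)}-R_0\le E(\ell-p')_+ .$$

The right side involves neither the doses nor any feature of the curve except its background.

### 2.2. Zero background risk

When $R_0=0$, the lemma gives $E\,R_{K^\circ(\pi)}\le\pi$ for all $N$ and $\pi$. For $N=1$ this rule is a conservative relative of the randomized cutoffs in §1.2, and we do not claim that case as new. For suitable group sizes, the lemma applies to the uncorrected estimate.

**Theorem 2.2**—Suppose $R(0)=0$ and $N\pi$ is an integer. Then, for all doses and all nondecreasing $R$,

$$E\,R(x_{\tilde K})\le\pi\le E\,R_{K^+(\pi)+1}.$$

If also $R$ is convex and $R(\xi)=\pi$, then $E\,x_{\tilde K}\le\xi$.

Thus the last dose estimated to be below the BMR and the first dose estimated to be above it bracket the BMR in expected true risk. The final assertion is an exact counterpart, for the rounded BMD, of the negative median bias that PXBL observed for convex curves.

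### 2.3. Unknown background risk

The usual plug-in level $\pi+(1-\pi)p_0$ is unbiased for the risk at the BMD. However, Lemma 2.1 involves a positive part, so the variability of the level also matters. A small reduction in the coefficient of $p_0$ compensates for it. Put

$$\gamma=\frac1{4\pi}\left(\frac1N+\frac1{N_0}\right),\qquad \hat\ell=\pi+(1-\pi-\gamma)\,p_0 .$$

**Theorem 2.3**—For all doses and all nondecreasing $R$ with $R_0<1$, the following hold.

(a) If $\gamma\le1$, then $E\,R_E(x_{K^\circ(\hat\ell)})\le\pi$.

(b) For any $N$, $N_0$ and $\pi$, the uncorrected rounded BMD satisfies

$$E\,R_E(x_{\tilde K})\le\pi+\frac{1/N+\gamma R_0}{1-R_0}.$$

Part (a) needs no whole-number condition. Its change of level is of order $1/N+1/N_0$, and it vanishes when no control responds. The bound in (b) applies to the interpolated $\tilde\xi$ after adding the largest difference in extra risk between adjacent doses.

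Some excess of order $1/N$ must be allowed in (b). Take $R_0=0$, $n=1$ and $R_1=1/(N+1)$. Then $\tilde K=1$ whenever $Y_1=0$, so the expected risk exceeds $1/\{e(N+1)\}$ however small $\pi$ is.

## 3. Necessity of the whole-number condition

Let $d$ be the denominator of $N\pi$ in lowest terms, with $1/d=0$ if $N\pi$ is irrational. Let $Z$ be the minimizer of $W(t)+t^2$, where $W$ is two-sided standard Brownian motion. Then $EZ^2\approx0.2636$ (Groeneboom and Wellner, 2001).

**Theorem 3.1**—Fix $N$ and $\pi$, and take $x_k=k/n$. Suppose $R(0)=0$ and $R(\xi)=\pi$ for some $\xi\in(0,1)$. Suppose $R$ is continuously differentiable near $\xi$, with $R'(\xi)>0$. Then

$$\lim_{n\to\infty}n^{2/3}\{E\,R(\tilde\xi)-\pi\}
=\frac{1-2\pi-1/d}{\pi(1-\pi)}\,\sigma^2,\qquad
\sigma^2=\left\{\frac{4\pi(1-\pi)R'(\xi)}N\right\}^{2/3}EZ^2. \tag{3.1}$$

The same limit holds with $x_{\tilde K}$ in place of $\tilde\xi$. For $x_{K^+(\pi)}$ the numerator becomes $1-2\pi+1/d$, and for $x_{K^\circ(\pi)}$ it becomes $-1-2\pi+1/d$.

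The term $1-2\pi$ reflects the skewness of binomial data. The term $-1/d$ comes from ties: the fitted curve can be flat at exactly $\pi$, and the BMD is defined as the *smallest* solution. When $d=1$, the ties outweigh the skewness. Taking the other end of the flat stretch would destroy the guarantee. The theorem also shows that the upper bound $\pi$ in Theorem 2.2 cannot be lowered.

If $\pi<1/4$ and $N\pi$ is not an integer, then $1-2\pi-1/d\ge\frac12-2\pi>0$. Together with Theorem 2.2, this gives a characterization.

**Corollary 3.2**—Fix $N$ and $\pi<1/4$. The bound $E\,R(x_{\tilde K})\le\pi$ holds for all dose sets and all nondecreasing curves with $R(0)=0$ if and only if $N\pi$ is an integer. Otherwise it fails for every curve in Theorem 3.1 once $n$ is large enough.

Some restriction on $\pi$ is needed. The bound holds for $N=1$ and $\pi=1/2$, as noted after (A.2).

## 4. Numerical example: Group sizes at BMR = 0.10

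Table 1 includes group sizes that PXBL simulated or discussed. An entry of "no" means that some design and curve violate the bound. It does not mean that their four- and six-dose designs do.

**Table 1.** Behavior of the rounded BMD at $\pi=0.10$ with zero background risk.

| Subjects per dose, $N$ | $d$ | Bound holds for all designs and curves | Coefficient of $\sigma^2$ in (3.1) |
|---|---|---|---|
| 10, 50, 100 | 1 | yes | $-2.22$ |
| 5, 25 | 2 | no | $3.33$ |
| 2, 16, 66 | 5 | no | $6.67$ |
| 1, 33 | 10 | no | $7.78$ |

For small $N$ the failure can be large. Take $N=1$, $R(x)=x$ and doses $1/3,\,2/3,\,1$. The rounded BMD is $1/3$ with probability $4/9$, is $2/3$ with probability $2/9$, and is zero otherwise. Its expected risk is $8/27\approx0.296$, almost three times the BMR.

To illustrate Theorem 2.3, take $N=N_0=50$, so that $\gamma=0.1$. Suppose five controls respond and four dosed groups have counts $6,8,9,12$. The usual level is $0.19$, and the rounded BMD is $x_3$. The corrected level is $\hat\ell=0.18$. This gives $(S_0,\dots,S_4)=(0,-3,-4,-4,-1)$, and the corrected rule selects $x_2$.

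## 5. Discussion and extensions

Our bounds concern the mean achieved risk. They are not confidence statements and do not replace a lower confidence limit on the BMD. They are most useful when doses are closely spaced, since rounding can return dose zero in a coarse design.

The control group may have any size, but the dosed groups must have equal sizes. The proof shifts the whole curve by one group, and we have not obtained an analogue for unequal groups. We also have not classified the safe pairs $(N,\pi)$ for $\pi\ge1/4$. There, with zero background, Theorem 2.2 gives a sufficient condition and Theorem 3.1 gives the necessary condition $2\pi+1/d\ge1$.

## Appendix

### Proof of Lemma 2.1

We compare the experiment with one whose curve is shifted by one dose. The coupling expresses a known principle: the multilinear extension of a submodular function is concave in nonnegative directions (Calinescu *et al.*, 2011).

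By conditioning, we may take $\ell$ fixed. Let $U_{ja}$, for $1\le j\le n$ and $1\le a\le N$, be independent uniforms on $(0,1)$. Set

$$Y_j=\#\{a:U_{ja}\le R_j\},\qquad Y'_j=\#\{a:U_{ja}\le R_{j-1}\}.$$

Form $S'_k$ and $m'$ from the $Y'_j$. Since $m'\le S'_{K^+}$,

$$m-m'\ge S_{K^+}-S'_{K^+}=\sum_{j,a}1\{R_{j-1}<U_{ja}\le R_j\}\,1\{K^+\ge j\}.$$

Let $K^+_{ja}$ be the last minimizer when subject $(j,a)$ is recorded as a responder, whatever its actual outcome. It is independent of $U_{ja}$, and it equals $K^+$ when $U_{ja}\le R_j$. Hence

$$E(m-m')\ge\sum_{j,a}(R_j-R_{j-1})\,P(K^+_{ja}\ge j).$$

Suppose $K^\circ\ge j$. Then $S_k\ge m+1$ for all $k<j$, and the minimum is attained at an index at least $j$. Recording $(j,a)$ as a responder leaves the earlier sums unchanged and raises the others by at most one. So $K^+_{ja}\ge j$. It follows that

$$E(m-m')\ge N\sum_j(R_j-R_{j-1})P(K^\circ\ge j)=N(E\,R_{K^\circ}-R_0).$$

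On the other hand, $(Y'_1,\dots,Y'_n)$ has the law of $(Np',Y_1,\dots,Y_{n-1})$. So $m'$ has the law of

$$\min\Big\{0,\;N(p'-\ell)+\min_{k\le n-1}S_k\Big\},$$

which is at least $m-N(\ell-p')_+$. Therefore $E(m-m')\le N\,E(\ell-p')_+$, and the lemma follows. ∎

### Proof of Theorem 2.2

Here $\tilde K=K(\pi)=K^\circ(\pi)$ and $p'=0$, so Lemma 2.1 gives the first inequality.

For the second, use the counts $N-Y_{n+1-k}$, the risks $1-R_{n+1-k}$ and the level $1-\pi$. The new background is $1-R_{n+1}=0$, and $N(1-\pi)$ is an integer. The new sums are $S_{n-k}-S_n$, whose first minimizer is $n-K^+(\pi)$. The lemma gives $1-E\,R_{K^+(\pi)+1}\le1-\pi$.

If $R$ is convex, Jensen's inequality gives $R(E\,x_{\tilde K})\le\pi$. Also $R(x)\ge\pi x/\xi>\pi$ for $x>\xi$. Thus $E\,x_{\tilde K}\le\xi$. ∎

### Proof of Theorem 2.3

We use the mean-variance bound of Scarf (1958),

$$EV_+=\tfrac12(EV+E|V|)\le\tfrac12\{EV+(EV^2)^{1/2}\}. \tag{A.1}$$

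Put $a=\pi(1-R_0)$ and $b=\gamma R_0$.

(a) The variable $V=\hat\ell-p'$ has mean $a-b$. Since $|1-\pi-\gamma|\le1$,

$$\operatorname{Var}V\le R_0(1-R_0)(1/N+1/N_0)=4ab .$$

Thus $EV^2\le(a+b)^2$, and (A.1) gives $EV_+\le a$. Apply Lemma 2.1 and divide by $1-R_0$.

(b) Let $\lambda=\pi+(1-\pi)p_0$ and $\ell=\lceil N\lambda\rceil/N$. By (2.1), $\tilde K\le K(\ell)=K^\circ(\ell)$. The variable $V=\lambda-p'$ has mean $a$ and variance at most $4ab$. So $EV^2\le(a+2b)^2$, and $EV_+\le a+b$. Lemma 2.1 now gives $E\,R_{\tilde K}-R_0\le a+b+1/N$. ∎

### Proof of Theorem 3.1

Take $\ell=\pi$, and write $K=K(\pi)=\tilde K$ and $X_k=Y_k-N\pi$. Define

$$A_j=S_j-\min_{k\le j}S_k,\qquad B_j=S_j-\min_{k\ge j}S_k,\qquad D_j=B_j-A_j .$$

The variables $A_j$ and $B_j$ are independent, and $K>j$ exactly when $D_j>0$. For $0\le r<1$, put $j(r)=\max\{k:R_k\le r\}$ and $D(r)=D_{j(r)}$. Then

$$T(r):=P(R_K>r)=P\{D(r)>0\}.$$

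Below, $c$ and $C$ are positive constants that do not depend on $n$.

**Step 1: Two exact identities.** We move an extra group through the experiment and track the minimum. Soloff *et al.* (2024, Lemma 2) used a similar device with a single $p$-value.

Let $X^r\sim\mathrm{Bin}(N,r)-N\pi$ and $V^r\sim\mathrm{Bin}(N-1,r)-N\pi$ be independent of the data. With $\chi(t)=\min(t_+,1)$, define

$$g_r(t)=1\{t>0\}-E\chi(t-V^r),\qquad
f_r(t)=\frac1N E\big[(t-X^r)_+-t_++X^r1\{t>0\}\big].$$

These functions are uniformly bounded and vanish for $|t|>N$. As $r\to\pi$, they converge uniformly to $g_\pi$ and $f_\pi$. Put $G(r)=Eg_r\{D(r)\}$ and $F(r)=Ef_r\{D(r)\}$.

Inserting a group with risk $r$ after group $j$ changes the expected minimum by

$$H_j(r)=E[(D_j)_+-(D_j-X^r)_+].$$

Insertion at risk $R_j$ has the same effect just before group $j$ as just after it. So $H_{j-1}(R_j)=H_j(R_j)$, and the function $H$ that equals $H_j$ on $[R_j,R_{j+1}]$ is continuous and piecewise polynomial. Since $D_0\ge0\ge D_n$, we have $H(0)=-N\pi$ and $H(1)=0$.

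Differentiating the binomial expectation gives $H_j'(r)=N\,E\chi(D_j-V^r)$. Thus, except at finitely many points,

$$H'=N(T-G),\qquad H=N\{(r-\pi)T-F\}.$$

Integrating the first equation gives

$$E\,R_K-\pi=\int_0^1G(r)\,dr. \tag{A.2}$$

This identity holds for any doses and any nondecreasing curve with $R_0=0$. For $N=1$ and $\pi=1/2$, we have $g_r\le0$ on the half-integers, which proves the remark after Corollary 3.2.

Integration by parts gives $\int_0^1(r-\pi)H'\,dr=-N\pi^2-\int_0^1H\,dr$. Also $2\int_0^1(r-\pi)T\,dr=E(R_K-\pi)^2-\pi^2$. Combining these with the formulas for $H$ and $H'$,

$$E(R_K-\pi)^2=\int_0^1\{F(r)+(r-\pi)G(r)\}\,dr. \tag{A.3}$$

**Step 2: Localization.** Let $j_0=j(\pi)$ and

$$\Lambda=\max\{|k-j_0|:S_k\le S_{j_0}+n^{1/3}\}.$$

The assumptions on $R$ give $E(S_k-S_{j_0})\ge c(k-j_0)^2/n$ for $|k-j_0|\ge2$. Consider the block $s\le|k-j_0|\le2s$, where $s\ge Cn^{2/3}$. By Hoeffding's maximal inequality, the probability that $S_k\le S_{j_0}+n^{1/3}$ somewhere in this block is at most $2\exp(-cs^3/n^2)$. Summing over dyadic blocks,

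$$P(\Lambda\ge tn^{2/3})\le Ce^{-ct},\qquad t\ge0. \tag{A.4}$$

By the functional central limit theorem, $n^{-1/3}(S_{j_0+\lfloor tn^{2/3}\rfloor}-S_{j_0})$ converges on compact sets to

$$\{N\pi(1-\pi)\}^{1/2}W(t)+\tfrac12NR'(\xi)t^2 .$$

We have $|K-j_0|\le\Lambda$ and $|R_K-\pi|\le C(\Lambda+1)/n$. So (A.4) supplies both tightness and uniform integrability. The argmax theorem (Kim and Pollard, 1990, Theorem 2.7) and Brownian scaling yield

$$n^{2/3}E(R_K-\pi)^2\to\sigma^2. \tag{A.5}$$

**Step 3: Local probability bounds.** We first show that, for fixed $M$ and all $k$,

$$P(A_k\le M)+P(B_k\le M)\le C_M\big(n^{-1/3}+|k-j_0|/n\big). \tag{A.6}$$

This is trivial unless $|k-j_0|/n$ is small. In that case let $h=\lceil n^{2/3}\rceil$. The next $h$ groups have risks at most $\pi+\delta$, where $\delta=C(n^{-1/3}+|k-j_0|/n)$, and we may assume $\pi+\delta<1$.

Let $L_t$ be a random walk with steps distributed as $X^{\pi+\delta}$, and let $\bar L_t$ be its running maximum. Stochastic ordering and time reversal give, for $t\le h$,

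$$P(B_k\le M)\le P\Big(\min_{i\le t}L_i\ge-M\Big)=P(\bar L_t-L_t\le M).$$

Put $q=\lceil(M+1)/(N-N\pi)\rceil$. If $\bar L_t-L_t\le M$ and all subjects in the next $q$ steps respond, the maximum rises by at least one. Therefore

$$\pi^{Nq}\,h\,P(B_k\le M)\le\sum_{t=1}^hE(\bar L_{t+q}-\bar L_t)\le q\,E\bar L_{h+q}\le C_M(\delta h+h^{1/2}),$$

where the last step uses Doob's inequality. The bound for $A_k$ follows by reversing the doses and exchanging responders with nonresponders. This proves (A.6).

Next we show that, for all $j$ and all $|x|\le n^{1/3}-1$,

$$P(x\le D_j\le x+1)\le Cn^{-1/3}\exp(-c|j-j_0|/n^{2/3}). \tag{A.7}$$

Suppose $j\ge j_0$. Let $\tau$ be the first $k\ge j$ with $S_k\le\min_{i\le j}S_i-x$. This is a stopping time. The event in (A.7) requires that $\tau$ exist and that $B_\tau\le1$. Whenever $\tau$ exists, $S_\tau\le S_{j_0}+|x|$, so $j-j_0\le\tau-j_0\le\Lambda$. Conditioning at $\tau$ and using (A.6) bounds the probability by

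$$C\,E\big[(n^{-1/3}+\Lambda/n)\,1\{\Lambda\ge j-j_0\}\big].$$

Now (A.4) gives (A.7). For $j<j_0$, run backward from $j$ to the first index with $S_k\le\min_{i\ge j}S_i+x+1$, and use $A_\tau$ in place of $B_\tau$.

**Step 4: Local uniformity.** Let $\mathbb G$ be the closed subgroup of $\mathbb R$ generated by $1$ and $N\pi$. If $N\pi$ is rational, then $\mathbb G=d^{-1}\mathbb Z$, and we let $\omega$ put mass $1/d$ at each point. Otherwise $\mathbb G=\mathbb R$, and $\omega$ is Lebesgue measure.

Take any sequence $j=j_0+O(n^{2/3})$, and let $\nu_n$ be $n^{1/3}$ times the law of $D_j$. By (A.7), every subsequence has a further subsequence that converges vaguely. Each limit $\nu$ is carried by $\mathbb G$ and has uniformly bounded mass on unit intervals. We claim that $\nu$ is a multiple of $\omega$.

First we compare the laws of $B_j$ and $B_{j+1}$. Restrict each defining minimum to the next $\lfloor n^{3/4}\rfloor$ groups. The drift bound in Step 2 and Hoeffding's inequality show that this changes either variable with probability at most $n\exp(-cn^{1/4})$. The two restricted variables are the same function of binomial sequences whose risks differ termwise by $O(1/n)$ and stay away from 0 and 1. The Kullback–Leibler divergence between these sequences is $O(n^{-5/4})$. By Pinsker's inequality, the laws of $B_j$ and $B_{j+1}$ are within $O(n^{-5/8})$ in total variation.

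Let $\phi$ be continuous with compact support. Then

$$\begin{aligned}
E\phi(D_j)&=E\phi(B_{j+1}-X_{j+1}-A_j)+O(n^{-2/3})\\
&=E\phi(D_j-X^{R_{j+1}})+O(n^{-5/8})\\
&=E\phi(D_j-X^\pi)+O(n^{-5/8}).
\end{aligned}$$

For the first line, note that $B_j=(B_{j+1}-X_{j+1})_+$. Dropping the positive part matters only if $B_{j+1}\le N$ and $A_j$ is at most a constant. These events are independent, and each has probability $O(n^{-1/3})$ by (A.6). The second line uses the total variation bound. For the third, couple $X^{R_{j+1}}$ and $X^\pi$, independently of $D_j$, so that they differ with probability $O(n^{-1/3})$. Then use (A.7).

Multiply by $n^{1/3}$ and pass to the limit, for $\phi$ and for its translates. The bounded continuous function $\theta(s)=\int\phi(t+s)\,\nu(dt)$ then satisfies $\theta(s)=E\theta(s-X^\pi)$ for all $s$. The theorem of Choquet and Deny (1960) states that a bounded continuous solution of this equation has every point in the support of $X^\pi$ as a period. That support contains $-N\pi$ and $1-N\pi$. So $\nu$ is invariant under $\mathbb G$, which proves the claim.

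**Step 5: The constants.** For $v\in\mathbb G$, direct summation or integration gives

$$\int[1\{t>0\}-\chi(t-v)]\,d\omega=v+\frac{1-1/d}2,\qquad
\int[(t-v)_+-t_++v1\{t>0\}]\,d\omega=\frac{v^2}2-\frac v{2d}.$$

Since $EV^\pi=-\pi$, $EX^\pi=0$ and $E(X^\pi)^2=N\pi(1-\pi)$,

$$\int g_\pi\,d\omega=\frac{1-2\pi-1/d}2,\qquad\int f_\pi\,d\omega=\frac{\pi(1-\pi)}2 .$$

Let $\psi_r$ be any of $g_r$, $1\{t=0\}$ and $1\{0<t<1\}$. Put

$$\beta=\frac{2\int\psi_\pi\,d\omega}{\pi(1-\pi)},\qquad \phi_r=\psi_r-\beta\{f_r+(r-\pi)g_r\},$$

so that $\int\phi_\pi\,d\omega=0$. Substitute $r=\pi+un^{-1/3}$.

For fixed $u$, we have $j(r)=j_0+O(n^{2/3})$. Step 4 and the uniform convergence $\phi_r\to\phi_\pi$ then give $n^{1/3}E\phi_r\{D(r)\}\to0$. The finitely many discontinuities of $\phi_\pi$ are harmless, because either $\mathbb G$ is discrete or $\omega$ has no atoms.

Moreover, $|j(r)-j_0|\ge c|u|n^{2/3}-2$ for all $r\in[0,1)$. By (A.7), $n^{1/3}|E\phi_r\{D(r)\}|\le Ce^{-c|u|}$. Dominated convergence gives $\int_0^1E\phi_r\{D(r)\}\,dr=o(n^{-2/3})$. With (A.3) and (A.5), this becomes

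$$n^{2/3}\int_0^1E\psi_r\{D(r)\}\,dr\to\beta\sigma^2. \tag{A.8}$$

Taking $\psi_r=g_r$ and using (A.2) proves (3.1) for $x_K$. By (A.4), both $E(R_{K+1}-R_K)$ and $E(R_{K^++1}-R_{K^+})$ are $O(1/n)$. In particular, (3.1) also holds for $\tilde\xi$.

Finally, $K^+\ge j$ exactly when $D_j\ge0$, and $K^\circ>j$ exactly when $D_j\ge1$. Hence

$$E\,R_{K^++1}=E\,R_K+\int_0^1P\{D(r)=0\}\,dr,\qquad
E\,R_{K^\circ}=E\,R_K-\int_0^1P\{0<D(r)<1\}\,dr .$$

The sets $\{0\}$ and $(0,1)$ have $\omega$-measures $1/d$ and $1-1/d$. Applying (A.8) gives the two remaining limits. ∎
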